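\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[hmargin=2.5cm,vmargin=2.3cm]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{A one-substitution proof of the inter-order relations for Student $t$ moments and $L_p$-quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Bignozzi, Merlo and Petrella. For a Student $t$ distribution with $\nu>0$ degrees of freedom and orders $k,l>-1$ with $k+l=\nu-1$, the upper (or lower) partial moment of order $k$ about any point $m$ is $(m^2+\nu)^{(k-l)/2}$ times that of order $l$. Hence the $L_p$-quantile equals the $L_q$-quantile at every level whenever $p,q\geq1$ and $p+q=\nu+1$. The proof is a single change of variable, $u=(m^2+\nu)/x$, in the integral that defines the partial moment. It needs no special functions and no division into cases.

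\medskip
\noindent\textbf{Keywords}: expectiles, inversion, $L_p$-quantiles, partial moments, Student $t$ distribution.
\end{abstract}

\section{Introduction}

Partial moments measure how far a random variable falls on one side of a threshold, and they have long been used to describe downside risk in portfolio choice and asset pricing (\citealp{Bawa75}; \citealp{HarlowRao89}). They also determine the $L_p$-quantiles of \cite{Chen96}, a family of risk measures containing the quantiles ($p=1$) and the expectiles of \cite{NeweyPowell87} ($p=2$); see \cite{Bellini14}. For the Student $t$ distribution, recursions for partial moments appear in \cite{Winkler72}, and closed forms for complete moments in \cite{Kirkby19}.

Under a Student $t$ law, certain $L_p$-quantiles of different orders are equal at all levels. \cite{Koenker93} found this for the orders $1$ and $2$ with two degrees of freedom. \cite{Bernardi17} treated the orders $1$ and $n$ with $n$ degrees of freedom, using double factorial identities. \cite{BMP22} then obtained all the pairs $j$ and $n-j+1$, for $j\in\{1,\ldots,n\}$, from a relation between the partial moments of orders $j-1$ and $n-j$. Their proof of that relation has three stages. A tabulated integral and Euler's transformation of ${}_2F_1$ settle one tail. The complete moments are then written as hypergeometric polynomials. Finally, a relation between complete moments gives access to the other tail. This last stage uses the formula connecting ${}_2F_1$ at $z$ and $1/z$, and it distinguishes the parities of $n$ and $j$ and the sign of the threshold. The journal version, \cite{BMP24}, extends the equality of $L_p$-quantiles to real degrees of freedom $\nu\geq1$ and real orders in $[1,\nu]$. (Only its abstract was available to me, so the comparison of proofs refers to the 2022 version.)

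The contribution of the present paper is to replace the three stages by one substitution. No integral is evaluated, and the same two displayed formulas cover both tails, all thresholds, and integer or non-integer parameters. The inter-order relations of the 2022 version and the real-parameter equality of the journal version follow at once. As a complement, which the proof does not use, it is shown that at levels other than $1/2$ no further pair of distinct orders in $[1,\nu+1)$ gives equal $L_p$-quantiles.

The device itself is classical. The substitution $x\mapsto1/x$ is a standard way of seeing the symmetry of the Beta integral $\int_0^\infty x^{a-1}(1+x)^{-a-b}\dd x$, and integrals of the type met below are tabulated in terms of Legendre functions in \citet[Section 3.252]{GR07}. For $\nu=1$, identity \eqref{eq:inv} below is an instance of the well-known behavior of the Cauchy family under M\"obius maps (\citealp{McCullagh96}). I know of no earlier use of this substitution to prove the inter-order relations.

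Section \ref{sec:bg} fixes the notation. Section \ref{sec:mom} proves the relations between moments, and Section \ref{sec:lp} deduces those between $L_p$-quantiles. The Appendix contains the routine check that $L_p$-quantiles are well defined, and the proof of the complement.

\section{Mathematical background}\label{sec:bg}

Throughout, $Y$ has the Student $t$ distribution with $\nu>0$ degrees of freedom. Its density is
\begin{equation*}
f(y)=c_\nu\,(\nu+y^2)^{-\frac{\nu+1}{2}},\qquad y\in\R,
\end{equation*}
where the value of the constant $c_\nu>0$ plays no role. For real $k$, let $(x_+)^k$ be $x^k$ if $x>0$ and $0$ otherwise, and let $(x_-)^k=((-x)_+)^k$. The upper and lower partial moments of order $k$ about $m\in\R$ are
\begin{equation}\label{eq:def}
M_k^{\pm}(m):=\E[((Y-m)_\pm)^k]=\int_0^\infty u^k f(m\pm u)\dd u.
\end{equation}
In particular, $M_0^+(m)=\mathbb P(Y>m)$ and $M_0^-(m)=\mathbb P(Y<m)$. The integrand in \eqref{eq:def} is of order $u^k$ at zero and $u^{k-\nu-1}$ at infinity, so $0<M_k^\pm(m)<\infty$ for $-1<k<\nu$.

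\section{Relations between partial and complete moments}\label{sec:mom}

The following theorem contains Theorem 3.6 and Corollary 3.7 of \cite{BMP22}, which correspond to $\nu=n$, $k=n-j$ and $l=j-1$.

\begin{theorem}\label{th:partial}
Let $Y$ be Student $t$ with $\nu>0$ degrees of freedom, and let $k,l>-1$ satisfy $k+l=\nu-1$. For every $m\in\R$ and either sign,
\begin{equation*}
\E[((Y-m)_\pm)^{k}]=(m^2+\nu)^{\frac{k-l}{2}}\,\E[((Y-m)_\pm)^{l}].
\end{equation*}
\end{theorem}

\begin{proof}
Put $r=\sqrt{m^2+\nu}$, so that $f(m\pm x)=c_\nu(x^2\pm2mx+r^2)^{-(\nu+1)/2}$. Replacing $x$ by $r^2/x$ multiplies the quadratic $x^2\pm2mx+r^2$ by $r^2/x^2$. Therefore
\begin{equation}\label{eq:inv}
f\Big(m\pm\frac{r^2}{x}\Big)=\Big(\frac{x}{r}\Big)^{\nu+1}f(m\pm x),\qquad x>0.
\end{equation}
Since $\nu+1=k+l+2$, the substitution $u=r^2/x$ gives
\[
\int_0^\infty u^kf(m\pm u)\dd u
=\int_0^\infty\Big(\frac{r^2}{x}\Big)^{k}\Big(\frac{x}{r}\Big)^{k+l+2}f(m\pm x)\,\frac{r^2}{x^2}\dd x
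=r^{k-l}\int_0^\infty x^{l}f(m\pm x)\dd x.\qedhere
\]
\end{proof}

The relation between complete moments (Theorem 3.4 of \citealp{BMP22}) was a step in the original argument. Here it is a consequence.

\begin{corollary}\label{cor:complete}
Let $\nu=n$ be a positive integer, $j\in\{1,\ldots,n\}$ and $m\in\R$. Then
\[
\E[(Y-m)^{n-j}]=(m^2+n)^{\frac{n-2j+1}{2}}\times
\begin{cases}
\E[(Y-m)^{j-1}] & \text{if $n$ is odd},\\[2pt]
2\,\E[((Y-m)_+)^{j-1}]-\E[(Y-m)^{j-1}] & \text{if $n$ is even}.
\end{cases}
\]
\end{corollary}

\begin{proof}
For $i\in\{0,\ldots,n-1\}$ one has $\E[(Y-m)^i]=M_i^+(m)+(-1)^iM_i^-(m)$. By Theorem \ref{th:partial},
\[
\E[(Y-m)^{n-j}]=(m^2+n)^{\frac{n-2j+1}{2}}\big(M_{j-1}^+(m)+(-1)^{n-j}M_{j-1}^-(m)\big).
\]
The sign $(-1)^{n-j}$ equals $(-1)^{j-1}$ for odd $n$ and $-(-1)^{j-1}$ for even $n$.
\end{proof}

\begin{remark}
The representation of $Y$ as a ratio gives a second, independent proof of Theorem \ref{th:partial}. Let $Z$ and $W$ be independent standard normal variables. Recall that $Y\overset{d}{=}\sqrt\nu\,Z/S$, where $S$ is independent of $Z$ and has the $\chi_\nu$ law. That law has density $a_\nu(w_+)^{\nu-1}$ with respect to the law of $W$, for a constant $a_\nu>0$. With $r=\sqrt{m^2+\nu}$ and $\nu-1=k+l$, it follows that
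\[
r^{-k}M_k^\pm(m)=a_\nu\,\E[(U_+)^k(W_+)^l],\qquad U:=\pm\frac{\sqrt\nu\,Z-mW}{r}.
\]
The vector $(U,W)$ is centered normal with unit variances, so it has the same law as $(W,U)$. The right-hand side is therefore symmetric in $k$ and $l$.
\end{remark}

\section{On the equality of $L_p$-quantiles}\label{sec:lp}

Let $\tau\in(0,1)$ and $1\leq p<\nu+1$. The $L_p$-quantile $\rho_{p,\tau}(Y)$ is the unique solution $m$ of
\begin{equation}\label{eq:foc}
\tau\,\E[((Y-m)_+)^{p-1}]=(1-\tau)\,\E[((Y-m)_-)^{p-1}].
\end{equation}
For $p=1$ this is the ordinary quantile. For $p<\nu$ it is the minimizer of the expected loss $\tau M_p^+(m)+(1-\tau)M_p^-(m)$. For $p\geq\nu$ that loss is infinite and \eqref{eq:foc} serves as the definition, as it does in \cite{BMP22}. These standard facts are verified in Appendix \ref{app:def}.

\begin{theorem}\label{th:main}
Let $Y$ be Student $t$ with $\nu\geq1$ degrees of freedom, and let $p,q\geq1$ satisfy $p+q=\nu+1$. Then
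\[
\rho_{p,\tau}(Y)=\rho_{q,\tau}(Y)\qquad\text{for every }\tau\in(0,1).
\]
\end{theorem}

\begin{proof}
By Theorem \ref{th:partial} with $k=p-1$ and $l=q-1$, equation \eqref{eq:foc} for the order $p$ is the equation for the order $q$ multiplied by $(m^2+\nu)^{(p-q)/2}>0$. The two equations thus have the same solution.
\end{proof}

The choice $\nu=n$, $p=n-j+1$, $q=j$ is Theorem 4.1 of \cite{BMP22}. The choice $p=\nu-j$, $q=j+1$, with real $j\in[0,\nu-1]$, is the statement of \cite{BMP24}. Location and scale do not affect the conclusion.

\begin{corollary}
Under the assumptions of Theorem \ref{th:main}, let $X\overset{d}{=}a+bY$ with $a\in\R$ and $b>0$. Then $\rho_{p,\tau}(X)=\rho_{q,\tau}(X)$ for every $\tau\in(0,1)$.
\end{corollary}

\begin{proof}
The partial moments of $X$ of order $k$ about $a+bm$ are $b^kM_k^\pm(m)$. Hence \eqref{eq:foc}, written for $X$, gives $\rho_{p,\tau}(X)=a+b\rho_{p,\tau}(Y)$, and likewise for $q$.
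\end{proof}

At $\tau=1/2$ every $L_p$-quantile of $Y$ is zero by symmetry. At any other level, Theorem \ref{th:main} accounts for all the coincidences.

\begin{proposition}\label{prop:sharp}
Let $\nu>0$, $p,q\in[1,\nu+1)$ and $\tau\in(0,1)\setminus\{\frac12\}$. If $|p-\frac{\nu+1}{2}|<|q-\frac{\nu+1}{2}|$, then $|\rho_{p,\tau}(Y)|<|\rho_{q,\tau}(Y)|$. Consequently, $\rho_{p,\tau}(Y)=\rho_{q,\tau}(Y)$ if and only if $p=q$ or $p+q=\nu+1$.
\end{proposition}

\begin{proof}
The argument is given in Appendix \ref{app:sharp}.
\end{proof}

For quantiles and expectiles of heavy-tailed laws, a comparison of this kind as $\tau\to1$ is due to \cite{Bellini14}.

\appendix
\section{Appendix}

\subsection{Existence and uniqueness of the $L_p$-quantiles}\label{app:def}

Let $1\leq p<\nu+1$. By dominated convergence, $M_{p-1}^+(m)=\E[((Y-m)_+)^{p-1}]$ is continuous in $m$ and tends to $0$ as $m\to+\infty$. It is strictly decreasing because $f>0$. Since $f$ is even, $M_{p-1}^-(m)=M_{p-1}^+(-m)$. Hence
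\[
R_p(m):=M_{p-1}^+(m)/M_{p-1}^-(m)
\]
is a strictly decreasing bijection from $\R$ onto $(0,\infty)$, with $R_p(-m)=1/R_p(m)$. Equation \eqref{eq:foc} reads $R_p(m)=(1-\tau)/\tau$, so it has exactly one solution. This solution is positive for $\tau>1/2$, and $\rho_{p,1-\tau}(Y)=-\rho_{p,\tau}(Y)$.

If $p<\nu$, the expected loss is finite and has derivative $p\,[(1-\tau)M_{p-1}^-(m)-\tau M_{p-1}^+(m)]$. The derivative is negative to the left of the solution and positive to its right, so the solution is the unique minimizer.

\subsection{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

By Appendix \ref{app:def} it suffices to treat $\tau>1/2$, in which case $m:=\rho_{p,\tau}(Y)>0$. Put $r=\sqrt{m^2+\nu}>m$, $\alpha=\frac{\nu+1}{2}$, $s=|p-\alpha|$ and $s'=|q-\alpha|$, and suppose that $s<s'$. For $u=re^t$ one has $\nu+(m\pm u)^2=2u\,(r\cosh t\pm m)$. Substituting in \eqref{eq:def} and pairing $t$ with $-t$ gives
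\begin{equation}\label{eq:cosh}
M_{p-1}^\pm(m)=2^{1-\alpha}c_\nu\,r^{p-\alpha}\int_0^\infty\frac{\cosh(st)}{(r\cosh t\pm m)^{\alpha}}\dd t,
\end{equation}
and the same holds with $q,s'$ in place of $p,s$. Let $T$ be a random variable on $(0,\infty)$ with density proportional to $\cosh(st)\,(r\cosh t-m)^{-\alpha}$, and set
\[
g(t)=\Big(\frac{r\cosh t-m}{r\cosh t+m}\Big)^{\alpha},\qquad h(t)=\frac{\cosh(s't)}{\cosh(st)}.
\]
Then $0<g<1$, and $\E[h(T)]<\infty$ because $M_{q-1}^-(m)<\infty$. By \eqref{eq:cosh},
\[
R_p(m)=\E[g(T)],\qquad R_q(m)=\frac{\E[g(T)h(T)]}{\E[h(T)]}.
\]
Both functions are strictly increasing on $(0,\infty)$: $g$ because $m>0$, and $h$ because $(\log h)'(t)=s'\tanh(s't)-s\tanh(st)>0$. Chebyshev's classical argument, with $T'$ an independent copy of $T$, now yields
\[
\E[g(T)h(T)]-\E[g(T)]\,\E[h(T)]=\tfrac12\,\E\big[(g(T)-g(T'))(h(T)-h(T'))\big]>0.
\]
Thus $R_q(m)>R_p(m)=(1-\tau)/\tau$. Since $R_q$ is strictly decreasing, $\rho_{q,\tau}(Y)>m$, which is the first claim.

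Equality of the two quantiles therefore forces $|p-\alpha|=|q-\alpha|$, that is, $p=q$ or $p+q=\nu+1$. The converse is Theorem \ref{th:main}. \qed

\end{document}
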